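# The Exact Value of Extra Servers for Unit-Size Multi-Server Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling of unit-size multi-server jobs to minimize total flow time, when the online algorithm has $M$ servers and the offline optimum has $K$. Vaze showed that $M=2K$ suffices for competitive ratio $1$, and asked how many servers are needed for ratio $r$. For arbitrary server needs, we show that the optimal ratio is exactly $K(2K-M)/M$ when $3K/2\le M\le 2K-3$, and is $1$ when $M\ge 2K-2$, with or without randomization. The lower bound holds for all $K\le M\le 2K-3$, so the factor $2$ cannot be reduced for any constant $r$. When $K$ and all needs are powers of two, we give a deterministic algorithm that uses $(1+\varepsilon)K$ servers, $0<\varepsilon\le1$, and has ratio at most $\sum_{k\ge0}\max\{0,1-k\varepsilon\}$. For fixed $\varepsilon$ and $K\to\infty$, no deterministic algorithm does better.

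## 1 Introduction

A multi-server job occupies a prescribed number of servers, called its *need*, while it runs. A scheduler that wants a small total flow time has two conflicting aims. Jobs with small needs should go first, since many of them finish together. But running them at once can leave servers idle, and lost capacity may never be recovered.

Under stochastic arrivals this conflict is well understood when the number of servers $K$ and all needs are powers of two. The ServerFilling policy [2] keeps all servers busy whenever enough work is present, and ServerFilling-SRPT [3] is optimal in heavy traffic.

For worst-case inputs, a standard approach is to give the online algorithm more resources than the offline optimum [5, 6]. Fox and Korupolu [4] considered weighted jobs of arbitrary size (processing time). They showed that no bounded competitive ratio is possible without augmentation, and that capacity $2+\varepsilon$ gives ratio $O(1/\varepsilon)$.

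The closest work is by Vaze [1]. For unit sizes and power-of-two needs, it gives a lower bound of $\Omega(K)$ and an upper bound of $K+1$ without augmentation. For unit sizes and arbitrary needs, it gives a $1$-competitive algorithm that uses $2K$ servers. It then asks for the least number of servers that permits ratio $r$, and for the best *efficiency ratio*, the factor by which the online algorithm's servers must outnumber the optimum's.

Scaling the needs in the lower bound of [1] gives $\Omega(K/(M-K))$ for an algorithm with $M>K$ servers. This leaves open whether $1.01K$ servers give a constant ratio, and whether $1.99K$ servers give ratio $1$. We know of no stronger bounds for this question.

### 1.1 Our Contributions

All results are for unit-size jobs.

- For arbitrary needs and $K\le M\le 2K-3$, every randomized algorithm has ratio at least $K(2K-M)/M$ (Theorem 3). With $1.99K$ servers, the ratio is therefore still linear in $K$.

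- A deterministic algorithm attains this bound exactly when $3K/2\le M\le 2K-3$ (Theorem 6), and $2K-2$ servers suffice for ratio $1$ (Theorem 1). Hence, for $1\le r\le K/3$, ratio $r$ takes exactly
$$\min\left\{2K-2,\ \left\lceil \frac{2K^2}{K+r}\right\rceil\right\}$$
servers. The upper bound needs some restriction on $M$, since no finite ratio is possible when $M<7\lfloor K/6\rfloor$ (Theorem 4).

- When $K$ and all needs are powers of two, we determine the best deterministic efficiency ratio for every $r\ge1$ (Corollary 13). It equals $1+1/(2r-1)$ when $2r$ is an integer.

For example, to be $2$-competitive against $K=1024$ servers takes exactly $2045$ servers with arbitrary needs. With power-of-two needs, $1366$ suffice.

## 2 System Model

Time is slotted, and $K\ge2$. An input is a finite set of $n$ jobs. Job $j$ arrives at the start of slot $a_j\ge1$, has need $s_j\in\{1,\dots,K\}$, and takes one slot to run. The *volume* of a set of jobs is the sum of their needs. In each slot, a schedule on $M$ servers runs a set of waiting jobs of volume at most $M$.

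A job run in slot $t$ has flow time $t-a_j+1$. If $q_{\mathcal A}(t)$ jobs are waiting under algorithm $\mathcal A$ at the end of slot $t$, its total flow time is
$$F_{\mathcal A}=n+\sum_t q_{\mathcal A}(t).\tag{1}$$

The offline optimum $\mathsf{OPT}$ has $K$ servers. An online algorithm has $M\ge K$ servers, of which $E=M-K$ are extra, and learns of each job on its arrival. It is *$r$-competitive* if $\mathbb E[F_{\mathcal A}]\le rF_{\mathsf{OPT}}$ on every input. Inputs are fixed before the algorithm makes its random choices. The *best efficiency ratio* for $r$ is the least $c\ge1$ such that, for every $K$, an $r$-competitive algorithm with $\lceil cK\rceil$ servers exists.

We order jobs by increasing need, breaking ties by a fixed order of arrival. *Prefix* and *suffix* refer to this order. A job of need $K$ is *full*, and $x^+=\max\{x,0\}$. Needs are arbitrary until Section 6.

## 3 WarmUp

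We first remove two servers from the bound of [1].

**Theorem 1.** *There is a deterministic $1$-competitive algorithm with $2K-2$ servers.*

*Proof.* Each waiting job carries a label between its need and $K$, initially equal to its need. In each slot, sort the jobs by label, and let $S$ be the longest initial segment with label sum at most $2K-2$. If $S$ contains every waiting job or has label sum at least $K$, run $S$.

Otherwise the label sum of $S$ is exactly $K-1$, and every other label is $K$. Run one job of label $K$ and all but one job of $S$, and relabel the omitted job $K-1$. This uses at most $2K-2$ servers.

Now view job $j$ as having length $s_j$ on a single preemptive machine. Give each slot a duration equal to the larger of $K$ and the label sum of its set $S$. The multiset of labels then evolves exactly as the multiset of remaining lengths under shortest-remaining-processing-time (SRPT) scheduling.

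Every slot lasts at least $K$, so the schedule of $\mathsf{OPT}$ is feasible on this machine. At all times, SRPT has no more unfinished jobs than any other single-machine schedule [9]. Thus $q_{\mathcal A}(t)\le q_{\mathsf{OPT}}(t)$ for all $t$. ∎

With fewer servers, an algorithm must sometimes fall behind on jobs with small needs. The next lemma converts a deficit in volume into a deficit in the number of jobs. It is a quantitative form of the optimality of highest-density-first for fractional flow time [10], proved with prices in the spirit of dual fitting [11].

**Lemma 2.** *Suppose job $j$ joins a queue in slot $a_j$, and jobs of total volume $v_u$ leave in slot $u$. Let $\sigma_u\in[1,\infty]$ be such that all jobs leaving in slot $u$ have need at most $\sigma_u$, and all jobs staying have need at least $\sigma_u$. Let $q(t)$ be the queue length after slot $t$.*

*Let a second schedule serve a fraction $x_{ju}\ge0$ of job $j$ in each slot $u\ge a_j$, where $\sum_u x_{ju}\le1$. Put*
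$$v'_u=\sum_j s_jx_{ju},\qquad q'(t)=\sum_{j:\,a_j\le t}\Big(1-\sum_{u\le t}x_{ju}\Big),\qquad \pi_{u,t}=\frac1{\max_{u\le i\le t}\sigma_i}.$$
*Then $q(t)-q'(t)\le\sum_{u\le t}\pi_{u,t}\,(v'_u-v_u)$.*

*Proof.* Fix $t$ and write $\pi_u=\pi_{u,t}$, which is nondecreasing in $u$. For a job with $a_j\le t$, let $x_j=\sum_{u\le t}x_{ju}$. Let $y_j=1$ if the job has left by slot $t$, and $y_j=0$ otherwise. Then $q(t)-q'(t)=\sum_j(x_j-y_j)$.

If $y_j=0$, then $\sigma_i\le s_j$ for $a_j\le i\le t$, so $s_j\pi_{a_j}\ge1$. If $j$ leaves in slot $u\le t$, then $\sigma_i\le s_j\le\sigma_u$ for $a_j\le i<u$, so $\pi_{a_j}=\pi_u$ and $s_j\pi_{a_j}\le1$. In both cases,
$$x_j-y_j\le s_j\pi_{a_j}(x_j-y_j).$$
Sum over $j$, using $\sum_j s_j\pi_{a_j}x_j\le\sum_{u\le t}\pi_uv'_u$ and $\sum_j s_j\pi_{a_j}y_j=\sum_{u\le t}\pi_uv_u$. ∎

## 4 Lower Bound

Our lower bounds use the familiar device of freezing a backlog with a long stream of jobs [1, 7, 8].

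**Theorem 3.** *If $K\le M\le2K-3$, every randomized online algorithm has competitive ratio at least $K(2K-M)/M$, even if all needs lie in $\{1,K-1,K\}$.*

*Proof.* Let $d=2K-M$, and let $\mathcal A$ be $r$-competitive. In input $I_T$, each of the slots $1,\dots,T$ brings one full job and $K$ jobs of need $1$. Let $z_T$ be the number of full jobs waiting under $\mathcal A$ after slot $T$.

*Step 1: $\mathbb E[z_T]\le r-1$ for every $T$.* Extend $I_T$ by one job of need $K-1$ in each of the next $L\ge KT$ slots. An offline schedule runs all jobs of need $K$ or $K-1$ on arrival. It runs the $KT$ jobs of need $1$ on the server left free in slots $T+1,\dots,T+KT$. Its flow time is $L+C$, where $C$ does not depend on $L$.

Since $2(K-1)>M$, algorithm $\mathcal A$ runs at most one job of need $K-1$ or more in a slot. It therefore has at least $z_T$ jobs waiting after each of the $L$ new slots, and its flow time is at least $L(1+z_T)$. Letting $L\to\infty$ proves the claim.

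*Step 2: the flow time on $I_T$ itself.* The inputs $I_T$ and $I_t$ agree up to slot $t\le T$, and nothing arrives after slot $T$. By Step 1, the expected number of waiting full jobs is at most $r-1$ after every slot.

Volume $2K$ arrives in each of the first $T$ slots. The waiting volume is thus at least $dt$ after slot $t\le T$, and at least $dT-Mi$ after slot $T+i$. In expectation, all but at most $K(r-1)$ of this volume consists of jobs of need $1$. Summing over $t\le T$ and $1\le i\le dT/M$, with $K,M,r$ fixed, gives
$$\mathbb E[F_{\mathcal A}]\ge\frac{dT^2}{2}+\frac{d^2T^2}{2M}-O(T)=\frac{Kd}{M}\,T^2-O(T).$$

An offline schedule can run the jobs of need $1$ on arrival and delay each full job by $T$ slots. Hence $F_{\mathsf{OPT}}\le KT+T(T+1)$. Letting $T\to\infty$ gives $r\ge Kd/M$. ∎

With few extra servers, the situation is worse.

**Theorem 4.** *If $K\le M<7\lfloor K/6\rfloor$, no randomized online algorithm has a finite competitive ratio.*

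*Proof.* Use only needs that are multiples of $\lfloor K/6\rfloor$, and measure them in that unit. Both $\mathcal A$ and $\mathsf{OPT}$ then have capacity $6$. In slot $1$, release $T$ jobs of need $5$ and $3T$ jobs of need $2$. Let $z$ be the number of jobs of need $5$ waiting under $\mathcal A$ after slot $T$.

If $\mathbb E[z]\le T/2$, release $T$ jobs of need $1$ in slot $T+1$. An offline schedule finishes by slot $2T$, running triples $\{2,2,2\}$ and then pairs $\{5,1\}$. Algorithm $\mathcal A$ wasted one unit in each of the $T-z$ early slots in which it ran a job of need $5$. It therefore has volume at least $T-z$ waiting after slot $2T$.

If $\mathbb E[z]>T/2$, release $3T$ jobs of need $4$ in slot $T+1$ instead. An offline schedule finishes by slot $4T$, running the jobs of need $5$ and then pairs $\{4,2\}$. After slot $4T$, algorithm $\mathcal A$ still has at least $z$ jobs of need at least $4$.

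Following slot $2T$ or $4T$, respectively, release one job of need $6$ per slot for $T^2$ slots. During this stream, $\mathcal A$ can reduce neither its waiting volume nor its number of waiting jobs of need at least $4$. In both cases $\mathbb E[F_{\mathcal A}]\ge T^3/12$, while $F_{\mathsf{OPT}}=O(T^2)$. ∎

*Discussion:* In Theorem 3, jobs of need $K-1$ never appear in the input on which the algorithm does badly. The possibility of their arrival forces it to give priority to full jobs, however many small jobs are waiting. We show next that accepting this priority is optimal for $3K/2\le M\le 2K-3$.

## 5 Algorithm: WF

Throughout this section, $3K/2\le M\le2K-3$, $d=2K-M$ and $r=Kd/M$. Thus
$$3\le d\le E,\qquad K=E+d,\qquad M=2E+d.$$
Call a job *wide* if its need exceeds $E$, and *narrow* otherwise. Since $2(E+1)>K$, $\mathsf{OPT}$ runs at most one wide job per slot.

**Algorithm WF (Widest First):** In each slot, run one waiting wide job of largest need, if there is one. On the remaining servers, run the longest prefix of the waiting narrow jobs that fits.

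**Example 5.** Let $K=8$ and $M=12$, and let the waiting needs be $1,1,2,3,5,7$. The wide jobs have needs $5$ and $7$. WF runs the jobs with needs $7,1,1,2$.

**Theorem 6.** *If $3K/2\le M\le2K-3$, then WF is $K(2K-M)/M$-competitive.*

Theorems 1, 3 and 6 together give the following.

**Corollary 7.** *For any target ratio $r\in[1,K/3]$, the least number of servers that admits an $r$-competitive algorithm is $\min\{2K-2,\lceil 2K^2/(K+r)\rceil\}$, with or without randomization. The best efficiency ratio is $2$ for every $r\ge1$.*

### 5.1 Proof for Theorem 6

Write $\mathcal A$ for WF. Superscripts $\mathrm w$ and $\mathrm n$ restrict a count to wide and narrow jobs. Let $h_t$ be the wide volume run by $\mathcal A$ in slot $t$ minus that run by $\mathsf{OPT}$, so that $|h_t|\le K$. Define
$$H_t=h_1+\dots+h_t,\qquad X_t=q^{\mathrm n}_{\mathcal A}(t)-q^{\mathrm n}_{\mathsf{OPT}}(t).$$
Thus $H_t$ is the lead of $\mathcal A$ in wide volume, and $X_t$ is its excess of narrow jobs.

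**Lemma 8.** $0\le H_t\le K\,q^{\mathrm w}_{\mathsf{OPT}}(t)-(E+1)\,q^{\mathrm w}_{\mathcal A}(t)$.

*Proof.* $H_t$ is the wide volume waiting under $\mathsf{OPT}$ minus that waiting under $\mathcal A$, which gives the upper bound.

Fix $s>E$. Algorithm $\mathcal A$ runs a job of need at least $s$ whenever one is waiting, and $\mathsf{OPT}$ runs at most one per slot. By induction on $t$, $\mathcal A$ never has more such jobs waiting than $\mathsf{OPT}$. Since this holds for every $s>E$, we get $H_t\ge0$. ∎

**Lemma 9.** $\displaystyle\sum_tX_t\le(r-1)n+\frac dM\sum_tH_t$.

We deduce the theorem first and prove Lemma 9 afterwards.

*Proof of Theorem 6.* Since $d(E+1)\ge M$, Lemma 8 gives $\frac dMH_t\le r\,q^{\mathrm w}_{\mathsf{OPT}}(t)-q^{\mathrm w}_{\mathcal A}(t)$. By (1) and Lemma 9,
$$F_{\mathcal A}=n+\sum_t\big(q^{\mathrm w}_{\mathcal A}(t)+q^{\mathrm n}_{\mathsf{OPT}}(t)+X_t\big)\le rn+\sum_t\big(r\,q^{\mathrm w}_{\mathsf{OPT}}(t)+q^{\mathrm n}_{\mathsf{OPT}}(t)\big)\le rF_{\mathsf{OPT}}.\qquad∎$$

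*Proof of Lemma 9.* Let $\sigma_u$ be the smallest need of a narrow job waiting under $\mathcal A$ after slot $u$, or $\infty$ if there is none. Put $e_u=E+1-\sigma_u$ if $\sigma_u<\infty$, and $e_u=0$ otherwise. Note that $e_u\ge0$. Let $g_u=h_u-e_u$.

If $\sigma_u<\infty$, then $\mathcal A$ runs volume at least $M-\sigma_u+1=K+e_u$ in slot $u$. The narrow volume run by $\mathsf{OPT}$ then exceeds that run by $\mathcal A$ by at most $g_u$. Applying Lemma 2 to the narrow jobs gives
$$X_t\le\sum_{u\le t}\pi_{u,t}\,g_u.\tag{2}$$

*Step 1: attributing the backlog to slots.* For a sequence $f$ and $u\le t$, define
$$\ell^f_{u,t}=\Big(\min_{u\le i\le t}(f_u+\dots+f_i)\Big)^+.$$
This is the part of the increment $f_u$ that survives until $t$, if decrements cancel the most recent increments first.

Fix $t$. Let $G_i=f_1+\dots+f_i$, with $G_0=0$, and let $m_u=\min_{u\le i\le t}G_i$. Then $\ell^f_{u,t}=(m_u-G_{u-1})^+=m_u-m_{u-1}$, so for $1\le a\le t$,
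$$\sum_{u=a}^t\ell^f_{u,t}=G_t-m_{a-1}\ge\sum_{u=a}^tf_u.\tag{3}$$
For $f=h$, Lemma 8 gives $m_0=0$, and hence $H_t=\sum_{u\le t}\ell^h_{u,t}$. For $f=g$, recall that $\pi_{u,t}$ is nonnegative and nondecreasing in $u$. Summation by parts with (2) and (3) gives $X_t\le\sum_{u\le t}\pi_{u,t}\ell^g_{u,t}$.

Let $n_u$ be the number of jobs that $\mathcal A$ runs in slot $u$. It now suffices to prove, for every $u$, that
$$\pi_{u,u}\,\ell^g_{u,u}\le(r-1)n_u\qquad\text{and}\qquad\sum_{t>u}\pi_{u,t}\,\ell^g_{u,t}\le\frac dM\sum_{t\ge u}\ell^h_{u,t}.\tag{4}$$
We may assume that $\sigma_u<\infty$ and $g_u>0$, since otherwise both left sides vanish. Then $0<h_u\le K$, and
$$g_u=h_u-e_u\le\frac{h_u}{K}(K-e_u)=\frac{h_u}{K}(d+\sigma_u-1).\tag{5}$$

*Step 2: the first inequality in (4).* Since $h_u>0$, algorithm $\mathcal A$ runs one wide job and $n_u-1$ narrow jobs in slot $u$. The narrow jobs have need at most $\sigma_u$, and one more job of need $\sigma_u$ would take their volume above $E$. So $n_u\sigma_u\ge E+1$, and in particular $n_u\ge2$. By (5),
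$$\pi_{u,u}\ell^g_{u,u}=\frac{g_u}{\sigma_u}\le1+\frac{d-1}{\sigma_u}\le n_u\Big(\frac12+\frac{d-1}{E+1}\Big).$$
On the other hand, $r-1=(\frac d2-1)+\frac{d^2}{2M}$. The first term is at least $\frac12$. The second is at least $\frac{d-1}{E+1}$, because
$$d^2(E+1)-2M(d-1)=(d-2)\big(E(d-2)-d\big)\ge0.$$

*Step 3: the second inequality in (4).* For $0<\lambda<1$, let
$$A_\lambda=\{t>u:\ \pi_{u,t}>0,\ \ell^g_{u,t}>\lambda g_u\},\qquad \tau_\lambda=\big|\{t\ge u:\ \ell^h_{u,t}>\lambda h_u\}\big|.$$
The set $A_\lambda$ has the form $\{u+1,\dots,t^*\}$, with $t^*=u$ if it is empty. For $u\le t\le t^*$,
$$h_u+\dots+h_t>\lambda g_u+\sum_{i=u}^te_i\ge\lambda h_u+\sum_{i=u+1}^te_i.$$
These partial sums fall by at most $K$ per slot. They therefore stay above $\lambda h_u$ for at least $\lfloor\frac1K\sum_{t\in A_\lambda}e_t\rfloor$ slots after $t^*$. Counting slot $u$ as well,
$$\tau_\lambda\ge1+|A_\lambda|+\Big\lfloor\frac1K\sum_{t\in A_\lambda}e_t\Big\rfloor\ge\frac1K\sum_{t\in A_\lambda}(K+e_t).\tag{6}$$

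For $t\in A_\lambda$, put $\theta=1/\pi_{u,t}$. Then $\max\{\sigma_u,\sigma_t\}\le\theta\le E\le M/2$, so
$$d\theta(M+1-\theta)-M(d+\theta-1)=(\theta-1)\big(M(d-1)-d\theta\big)\ge0.$$
Together with (5) and $K+e_t=M+1-\sigma_t$, this gives
$$\pi_{u,t}\,g_u\le\frac{h_u}{K}\cdot\frac{d+\theta-1}{\theta}\le\frac{h_u}{K}\cdot\frac dM\,(M+1-\theta)\le\frac{h_u}{K}\cdot\frac dM\,(K+e_t).$$
Sum over $t\in A_\lambda$, apply (6), and integrate over $\lambda$. Since $0\le\ell^g_{u,t}\le g_u$ and $0\le\ell^h_{u,t}\le h_u$, we obtain
$$\sum_{t>u}\pi_{u,t}\ell^g_{u,t}=\int_0^1\sum_{t\in A_\lambda}\pi_{u,t}\,g_u\,\mathrm d\lambda\le\frac dM\int_0^1h_u\tau_\lambda\,\mathrm d\lambda=\frac dM\sum_{t\ge u}\ell^h_{u,t}.\qquad∎$$

*Discussion:* The optimal ratio jumps from $1$ at $M=2K-2$ to more than $3/2$ at $M=2K-3$. This is the point at which two jobs of need $K-1$ stop fitting together. While $d\ll K$, each further server removed adds about $1/2$ to the ratio.

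## 6 Jobs with power-of-two needs

In this section, $K$ and all needs are powers of two. We use the packing property behind ServerFilling [2]:

**(P)** Every set of jobs with volume at least $K$ has a suffix of volume exactly $K$.

Indeed, when jobs are packed in decreasing order, the unused capacity is always a multiple of the next need.

The trade-off is described by the continuous, nonincreasing function
$$\rho(\varepsilon)=\sum_{k\ge0}(1-k\varepsilon)^+=\max_{k\ge1}\Big(k-\varepsilon\binom k2\Big),\qquad\varepsilon>0,$$
where $k$ ranges over integers. The trapezoid rule overestimates the integral of the convex function $x\mapsto(1-\varepsilon x)^+$ on $[0,\infty)$, so
$$1/\varepsilon\le2\rho(\varepsilon)-1.\tag{7}$$

### 6.1 Lower Bound

**Theorem 10.** *Fix $0<\varepsilon<1$ and $1\le r<\rho(\varepsilon)$. For every sufficiently large power of two $K$, no deterministic algorithm with $M\le(1+\varepsilon)K$ servers is $r$-competitive on inputs with power-of-two needs.*

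*Proof.* Choose a power of two $D\ge2$ such that $\alpha=1-1/D$ satisfies $\rho(\varepsilon/\alpha)>r$. Let $P=D\lceil r\rceil$ and $m=\lceil1/\varepsilon\rceil$. Let $\Lambda\ge D$ be a large power of two, and suppose that $K\ge\Lambda^P$.

The input has up to $P$ phases of $m$ slots each. One full job arrives in every slot. The first slot of phase $i$ also brings a batch of $N_i=\alpha\Lambda^i$ jobs of need $K/\Lambda^i$. Each batch has volume $\alpha K$.

*Case I: in some phase $i$, the algorithm runs a full job in every slot.* End the input after this phase. In each of its slots, the algorithm runs at most a fraction $\varepsilon/\alpha$ of batch $i$. Since $m\varepsilon\ge1$, the flow time of that batch is at least $N_i\,\rho(\varepsilon/\alpha)$.

An offline schedule runs each batch on arrival, and all full jobs after phase $i$. Hence
$$F_{\mathsf{OPT}}\le N_1+\dots+N_i+Pm(Pm+1).$$
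This is $(1+o(1))N_i$ as $\Lambda\to\infty$, uniformly in $i\le P$. The ratio therefore exceeds $r$ once $\Lambda$ is large enough in terms of $\varepsilon$ and $r$.

*Case II: every phase has a slot in which no full job is run.* Two full jobs never fit together, so at least $P$ of them are waiting after phase $P$. Release nothing for $\alpha P$ slots, and then one full job in each of $L$ slots. At least $P-\alpha P=\lceil r\rceil$ full jobs wait after each of these $L$ slots, so $F_{\mathcal A}\ge L(1+\lceil r\rceil)$.

An offline schedule runs every full job on arrival. By (P), it can run all the batches in the $\alpha P$ slots without arrivals. Its flow time is $L$ plus a quantity independent of $L$. The ratio exceeds $r$ for large $L$. ∎

### 6.2 Algorithm BD

Let $1\le E\le K$ and $\varepsilon=E/K$. The algorithm keeps a queue $Q$ and a buffer $B$, both initially empty. A job may remain in $B$ after it has been run, and it then still counts towards the volume of $B$.

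**Algorithm BD (Buffer and Drain):** In each slot, do the following.

1. Add the new jobs to $Q$. Move to $B$ the longest prefix of $Q$ that keeps the volume of $B$ strictly below $2K$.
2. If $B$ has volume at most $K$, remove all its jobs. Otherwise remove its suffix of volume $K$, which exists by (P). Run the unfinished removed jobs on the first $K$ servers.
3. On the $E$ extra servers, run the longest prefix of the unfinished jobs of $B$ that fits. These jobs stay in $B$.

**Example 11.** Let $K=8$ and $E=2$. One full job arrives in every slot, and seven jobs of need $1$ arrive in slot $1$. BD runs the full jobs on arrival and drains the seven jobs over four slots, after which $B$ still has volume $7$. If seven more jobs of need $1$ arrive later, BD runs them at once and delays a full job. The finished jobs in $B$ record that this delay has been earned.

**Theorem 12.** *If $K$ and all needs are powers of two and $1\le E\le K$, then BD is $\rho(E/K)$-competitive.*

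Solving $\rho(\varepsilon)\le r$ in Theorems 10 and 12 gives the following.

**Corollary 13.** *When $K$ and all needs are powers of two, the best efficiency ratio of deterministic algorithms for ratio $r\ge1$ is*
$$1+\max_{k\in\{2,3,\dots\}}\frac{2(k-r)}{k(k-1)}.$$
*It equals $3-r$ for $1\le r\le3/2$, and $1+1/(2r-1)$ whenever $2r$ is an integer.*

### 6.3 Proof for Theorem 12

Let $Q_t$ and $B_t$ be the queue and the buffer after slot $t$. Let $b_t<K$ be the volume of $B_t$, with $b_0=0$, and let $p_t$ be the number of unfinished jobs in $B_t$. For $j\in B_t$, let $k_j(t)\ge1$ be the number of slots $u\le t$ with $j\in B_u$.

**Lemma 14.** *We have $|Q_t|\le q_{\mathsf{OPT}}(t)$, with strict inequality if $b_t>0$.*

**Lemma 15.** $\displaystyle p_t\le\frac1\varepsilon+\sum_{j\in B_t}\big(1-\varepsilon k_j(t)\big)^+$.

*Proof of Theorem 12.* Write $\rho=\rho(\varepsilon)$. Let $T$ be the number of slots with $b_t>0$, and let $N$ be the number of jobs that belong to some $B_t$.

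If $b_t>0$, step 2 of slot $t$ removes volume $K>b_{t-1}$. It therefore removes a job that entered the buffer in that same slot, and this job belongs to no $B_u$. Hence $N+T\le n$. Lemma 14 gives $T\le\sum_tq_{\mathsf{OPT}}(t)$, so $N+2T\le F_{\mathsf{OPT}}$ by (1).

Sum Lemma 15 over the slots with $b_t>0$. Each of the $N$ jobs contributes at most $\sum_{k\ge1}(1-k\varepsilon)^+=\rho-1$. Using Lemma 14 and then (7),
$$\begin{aligned}F_{\mathrm{BD}}&=n+\sum_t\big(|Q_t|+p_t\big)\\&\le F_{\mathsf{OPT}}-T+T/\varepsilon+(\rho-1)N\\&\le F_{\mathsf{OPT}}+(\rho-1)(N+2T)\ \le\ \rho F_{\mathsf{OPT}}.\qquad∎\end{aligned}$$

*Proof of Lemma 14.* We apply Lemma 2 to $Q$, with $\mathsf{OPT}$ as the second schedule. If $Q_u$ is nonempty, let $\sigma_u$ be its smallest need. Otherwise let $\sigma_u=K$ if $b_u>0$, and $\sigma_u=\infty$ if $b_u=0$.

If $\sigma_u<\infty$, the buffer has volume at least $2K-\sigma_u\ge K$ after step 1 of slot $u$. Step 2 then removes volume exactly $K$, so the volume $v_u$ that leaves $Q$ satisfies
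$$v_u=K+b_u-b_{u-1},\qquad\text{and moreover}\qquad b_u\ge K-\sigma_u.\tag{8}$$

The lemma is trivial if $\sigma_t=\infty$. Otherwise write $\pi_u=\pi_{u,t}$, and let $a$ be the first slot with $\pi_a>0$. Then $b_{a-1}=0$ and $\pi_a\ge1/K$. By Lemma 2, (8) and $b_u\le K-1$,
$$\begin{aligned}|Q_t|-q_{\mathsf{OPT}}(t)&\le\sum_{u=a}^t\pi_u(b_{u-1}-b_u)=\sum_{u=a+1}^t(\pi_u-\pi_{u-1})\,b_{u-1}-\pi_tb_t\\&\le(K-1)\Big(\frac1{\sigma_t}-\frac1K\Big)-\frac{b_t}{\sigma_t}=\frac{(K-1)(K-\sigma_t)-Kb_t}{K\sigma_t}\le-\frac{b_t}{K\sigma_t}.\qquad∎\end{aligned}$$

*Proof of Lemma 15.* Fix $t$, and consider only the jobs of $B_t$. View them as a queue, which a job joins when it enters the buffer and leaves when it is run in step 3. This queue has length $p_t$ after slot $t$.

Step 2 always removes a suffix of the buffer. Hence $B_t\cap B_u$ is a prefix of $B_u$ for every $u\le t$, and step 3 removes from our queue its longest prefix of volume at most $E$. Let $v_u$ be the volume of this prefix. Let $\sigma_u$ be the smallest need left in our queue, or $\infty$ if it is empty. Then $E-v_u<\sigma_u$.

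As the second schedule, serve in slot $u\le t$ the fraction
$$\beta_u=\min\big\{\varepsilon,\ (1-(t-u)\varepsilon)^+\big\}$$
of every job that has joined by then. The last $k$ of these fractions sum to $\min\{1,k\varepsilon\}$, so $q'(t)=\sum_{j\in B_t}(1-\varepsilon k_j(t))^+$.

Since $b_t<K$, we have $v'_u\le\beta_uK=(\beta_u/\varepsilon)E$. As $\beta_u\le\varepsilon$, it follows that
$$\pi_{u,t}(v'_u-v_u)\le\frac{\beta_u}{\varepsilon}\,\pi_{u,t}(E-v_u)\le\frac{\beta_u}{\varepsilon}.$$
Lemma 2 and $\sum_{u\le t}\beta_u\le1$ now give $p_t\le q'(t)+1/\varepsilon$. ∎

*Discussion:* With power-of-two needs, work done on the extra servers can later be exchanged for the right to delay a full job. Step 1 in the proof of Theorem 3 shows that allowing the single further need $K-1$ limits the expected backlog of full jobs to $r-1$, however much extra work has been done.

## 7 Conclusions

For unit-size jobs with arbitrary needs, the $2K$ servers used in [1] for ratio $1$ can be reduced by exactly two. Accepting a larger constant ratio $r$ saves at most $2r$ servers in all. With power-of-two needs, about $K/(2r-1)$ extra servers suffice, and Corollary 13 gives the exact factor for deterministic algorithms.

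Two questions remain open. For arbitrary needs and $M$ between about $7K/6$ and $3K/2$, we have only the lower bound of Theorem 3, and we do not know where the ratio becomes finite. For power-of-two needs, Theorem 10 concerns deterministic algorithms and large $K$, so randomized algorithms, or algorithms tuned to a fixed $K$, may do better.

## References

[1] R. Vaze. Scheduling multi-server jobs is not easy. arXiv preprint, April 2024.

[2] I. Grosof, M. Harchol-Balter, and A. Scheller-Wolf. WCFS: A new framework for analyzing multiserver systems. *Queueing Systems*, 2022.

[3] I. Grosof, Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Optimal scheduling in the multiserver-job model under heavy traffic. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[4] K. Fox and M. Korupolu. Weighted flowtime on capacitated machines. *SODA*, 2013.

[5] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM*, 2000.

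[6] C. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *STOC*, 1997.

[7] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. *STOC*, 1997.

[8] N. Garg and A. Kumar. Minimizing average flow-time: Upper and lower bounds. *FOCS*, 2007.

[9] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.

[10] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. Online weighted flow time and deadline scheduling. *J. Discrete Algorithms*, 2006.

[11] S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. *SODA*, 2012.
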